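# One Curve for Every Spread: A Simpler Proof That Denoising Acceleration Tracks Flow-Matching Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

Rao et al. (2026) connect the uncertainty of a flow matching (FM) model to its geometry through two results. The deviation of the field from an affine contraction is bounded by the target covariance, and the expected *denoising acceleration* grows quadratically and monotonically with a small target spread. We give simpler proofs of both. The first needs only Jensen's inequality. For the second, a known change of coordinates makes every spread follow the same curve at a different speed, so one exact formula replaces the perturbation analysis of the posterior and of the trajectory. That formula also gives a stronger conclusion: for almost every fixed noise sample, the proxy capped at 1 is nondecreasing over all spreads.

## 1 Introduction

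> *"The way up and the way down are one and the same."*
> — Heraclitus, fragment B60

An FM model generates an action by integrating a velocity field from Gaussian noise (Lipman et al. 2023). Rao et al. (2026) read its uncertainty from how much the velocity varies along the way, a score they call $\mathrm{accel}$. Their main guarantees are a field-level bound (their Theorems 1–2) and the faithfulness of $\mathrm{accel}$ (their Proposition A.4).

Most of the work lies in the second. Its proof derives a trajectory identity, expands the posterior mean in the spread, estimates the perturbed path by variation of constants, and then composes and differentiates the expansions. Both the field and the path must be approximated because both change with the spread. This raises a question: *can we choose coordinates in which neither changes?*

We can, and this paper makes the following contributions:

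- **The field bound from one inequality.** We remove Tweedie's identity and the covariance decomposition from its proof.
- **Faithfulness from one exact formula.** We obtain the same slope, both error orders, and strict local monotonicity in every dimension $D\ge2$, without perturbing a differential equation.
- **Monotonicity for individual noise samples.** The triangle inequality shows that $\min(\mathrm{accel},1)$ never decreases as the spread grows.

No result of Rao et al. is used in the proofs.

## 2 The Exact Geometry of the FM Field

### 2.1 Preliminaries

**Setup.** Let $z\sim\mathcal N(0,I_D)$ have density $\varphi$. Let the target $x_1$ be independent of $z$, with mean $a$ and finite covariance $\Sigma$. For $X_s=sx_1+(1-s)z$ and $0\le s<1$, the FM field is

$$
v(x,s)=\frac{\mathbb E[x_1\mid X_s=x]-x}{1-s},\tag{1}
$$

where Bayes' formula defines the conditional expectation at every $x$. The denoising path solves $x'(s)=v(x(s),s)$ with $x(0)=z$. We write $v(s)=x'(s)$, so $v(0)=a-z$.

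**Background.** We use one published fact about FM, its well-posedness. For a target with finite second moment, the path exists uniquely on $[0,1)$ for every $z$, and $x(s)$ has the law of $X_s$ (Wan et al. 2025, Theorem 4.1).

### 2.2 Why Does the Covariance Bound the Field?

Subtracting the affine template from (1) leaves

$$
\delta(x,s):=v(x,s)-\frac{a-x}{1-s}=\frac{\mathbb E[x_1-a\mid X_s=x]}{1-s}.\tag{2}
$$

If $\Sigma=0$, then $\delta$ vanishes identically, and so does its Jacobian. The path is then $sa+(1-s)z$. For general $\Sigma$, conditional Jensen gives $(1-s)^2\,\mathbb E(e\cdot\delta(X_s,s))^2\le e^\top\Sigma e$ for every vector $e$. Summing over an orthonormal basis completes the proof of Theorems 1–2 of Rao et al.:

> **Theorem 1. (Field level)** *Let $s\in(0,1)$. If $\Sigma=0$, the field is $(a-x)/(1-s)$ and every path runs to $a$ at constant velocity. Hence $\partial_xv+I/(1-s)\ne0$ at any one state forces $\Sigma\ne0$. For every target,*
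> $$(1-s)^2\,\mathbb E|\delta(X_s,s)|^2\le\operatorname{tr}\Sigma .$$
> *(field deviation ⇒ uncertainty)*

### 2.3 What Does the Spread Change?

Let $x_1=a+\sigma\xi$, where $\sigma>0$ and $\xi$ is a fixed centered random vector with covariance $\Sigma_0$. Then

$$
X_s=sa+(1-s)(z+u\xi),\qquad u:=\frac{\sigma s}{1-s}.
$$

Denote the posterior average given $z+u\xi=y$ by

$$
\langle f\rangle=\frac{\mathbb E_\xi[f(\xi)\,\varphi(y-u\xi)]}{\mathbb E_\xi[\varphi(y-u\xi)]},\qquad g(u,y):=\langle\xi\rangle.\tag{3}
$$

Every derivative of $\varphi$ is bounded, so we may differentiate under these expectations. In particular, $g$ is $C^k$ when $\xi$ has $k+1$ moments.

Write the path as $x(s)=sa+(1-s)y(u)$, with dots for $u$-derivatives. Its velocity is $a-y+\sigma\dot y/(1-s)$, while the field (1) equals $a-y+\sigma g/(1-s)$. The denoising equation is therefore

$$
\dot y=g(u,y),\qquad y(0)=z.\tag{4}
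$$

**The curve $y$ does not depend on $\sigma$.** When we differentiate the velocity in $s$, the two terms in $\dot y$ cancel:

$$
\boxed{\,v'(s)=\frac{\sigma^2}{(1-s)^3}\;\ddot y\Bigl(\frac{\sigma s}{1-s}\Bigr).}\tag{5}
$$

It remains to see how the curve starts. The weight in (3) is proportional to $\exp(u\,\xi\cdot y-u^2|\xi|^2/2)$, so along (4),

$$
\frac{d}{du}\langle f\rangle=\langle f\ell\rangle-\langle f\rangle\langle\ell\rangle,\qquad \ell=\xi\cdot\bigl(y+u\langle\xi\rangle-u\xi\bigr).\tag{6}
$$

At $u=0$ the posterior is the prior and $\ell=\xi\cdot z$. Hence

$$
\dot y(0)=0,\qquad \ddot y(0)=\Sigma_0z.\tag{7}
$$

If $\xi$ is symmetric, then $g(-u,y)=-g(u,y)$. By uniqueness, the solution of (4) is even near $0$, so $y^{(3)}(0)=0$ as well.

## 3 Faithfulness of the Acceleration Proxy

Fix a prefix $\tau\in(0,1)$. The proxy is

$$
\mathrm{accel}_\tau=R:=\frac NB,\qquad N=\int_0^\tau|v'(s)|\,ds,\qquad B=\frac1\tau\int_0^\tau|v(s)|\,ds.
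$$

We discard the null event $z=a$ and put $r=|v(0)|=|z-a|$. Then $B>0$. Since $|v(s)-v(0)|\le N$,

$$
|B-r|\le N.\tag{8}
$$

### 3.1 Why Does the Proxy Increase?

Fix $z$, and put $U=\sigma\tau/(1-\tau)$ and $M(u)=\int_0^u|\ddot y|$. Changing variables in (5) gives

$$
N=\int_0^U(\sigma+u)\,|\ddot y(u)|\,du.
$$

The upper limit grows with $\sigma$, and $\sigma\le\sigma+u\le\sigma/(1-\tau)$. Therefore

$$
\partial_\sigma N\ge M(U),\qquad (1-\tau)N\le\sigma M(U)\le N.\tag{9}
$$

For the denominator, $\partial_\sigma x(s)=s\dot y(u)$, and $|\dot y(u)|\le M(u)$ by (7). Thus

$$
|\partial_\sigma v(s)|=\bigl|\partial_s\bigl(s\dot y(u)\bigr)\bigr|\le\partial_s\bigl(sM(u)\bigr).
$$

Averaging over $[0,\tau]$ shows that $B$ is locally Lipschitz in $\sigma$, with $|\partial_\sigma B|\le M(U)$ almost everywhere. So the numerator grows at least as fast as the denominator can change, and

$$
\partial_\sigma R\ge(1-R)\,M(U)/B .
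$$

This is nonnegative wherever $R\le1$. Combining it with (9), we obtain:

> **Theorem 2. (Path level)** *For every $z\ne a$, the function $\sigma\mapsto\min(R,1)$ is nondecreasing on $(0,\infty)$. Moreover, $R$ is locally Lipschitz in $\sigma$, and for almost every $\sigma$,*
> $$\sigma\,\partial_\sigma R\ge(1-\tau)R-R^2.\tag{10}$$
> *(more spread ⇒ no less acceleration, up to 1)*

### 3.2 Averaging over the Noise

We can now prove Proposition A.4 of Rao et al. They assume sufficiently many moments of $\xi$, and eighteen suffice here. As in their setting, $\tau$, $a$ and the law of $\xi$ are fixed before $\sigma\to0$. The threshold $\sigma^\star$ and the constants in $O(\cdot)$ and $\lesssim$ may depend on these data, but never on $z$ or $\sigma$.

> **Theorem 3. (Faithfulness)** *Let $D\ge2$, $\Sigma_0\ne0$ and $\mathbb E|\xi|^{18}<\infty$. As $\sigma\to0$,*
> $$\mathbb E[\mathrm{accel}_\tau]=\kappa\sigma^2+O(\sigma^3),\qquad \kappa=\frac{(1-\tau)^{-2}-1}{2}\;\mathbb E\frac{|\Sigma_0z|}{|z-a|}\in(0,\infty).$$
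> *For symmetric $\xi$, the error is $O(\sigma^4)$. In all cases, $\mathbb E[\mathrm{accel}_\tau]$ is strictly increasing on some interval $(0,\sigma^\star)$.*

*Proof.* Take $\sigma\le1-\tau$, so that $u\le1$ on the prefix. Set

$$
H(z)=\max_{k=2,3,4}\ \max_{0\le u\le1}|y^{(k)}(u)|,\qquad \varepsilon=\sigma^2H/r.
$$

*Integrability.* By Lemma A.1, $H$ is continuous and $\mathbb EH^2<\infty$. Splitting at $r=1$ gives $\mathbb E\varepsilon^p\lesssim\sigma^{2p}$ whenever $1\le p\le2$ and $p<D$. In particular $\kappa<\infty$, since $|\Sigma_0z|\le H$. Also $\kappa>0$, since $\Sigma_0z\neq0$ almost surely. By (5), $|v'|+|v'''|\lesssim\sigma^2H$ on $[0,\tau]$, so Lemma A.2 gives

$$
N/r\lesssim\varepsilon,\qquad R\lesssim\min(\varepsilon,\varepsilon^{1/2}).\tag{11}
$$

*Expansion.* Let $q=3$ in general and $q=4$ for symmetric $\xi$. Taylor's formula for $\ddot y$ at $0$ turns (5) into

$$
v'(s)=\sigma^2(1-s)^{-3}\,\Sigma_0z+O(\sigma^qH).\tag{12}
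$$

Take norms, integrate in $s$, divide by $r$, and average. This gives $\mathbb E[N/r]=\kappa\sigma^2+O(\sigma^q)$. By (8) and (11), the remaining error satisfies

$$
\Delta:=R-\frac Nr=-R\,\frac{B-r}{r},\qquad |\Delta|\lesssim\min(\varepsilon^2,\varepsilon^{3/2}).\tag{13}
$$

Thus $\mathbb E|\Delta|$ is $O(\sigma^3)$ for $D\ge2$ and $O(\sigma^4)$ for $D\ge3$. The one remaining case, symmetric $\xi$ with $D=2$, is Lemma A.3.

*Monotonicity.* By (11), $\mathbb ER^2\lesssim\mathbb E\varepsilon^{3/2}\lesssim\sigma^3$. Integrate (10) and apply Fubini's theorem. For all sufficiently small $0<\sigma_1<\sigma_2$,

$$
\mathbb ER(\sigma_2)-\mathbb ER(\sigma_1)\ge\int_{\sigma_1}^{\sigma_2}\bigl((1-\tau)\kappa\sigma-O(\sigma^2)\bigr)\,d\sigma>0.\qquad\square
$$

## 4 Case Study: Can the Cap Be Raised?

Take $a=0$ and $\xi\sim\mathcal N(0,I)$, the family that Rao et al. solve explicitly. Here $g=uy/(1+u^2)$, so $y=\sqrt{1+u^2}\,z$ and

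$$
x(s)=h(s)z,\qquad h(s)=\sqrt{(1-s)^2+\sigma^2s^2}.
$$

The function $h$ is convex with $h'(0)=-1$, so $N=(1+h'(\tau))|z|$. For large $\sigma$ we have $h'(\tau)>0$, and then

$$
\frac{h(\tau)-1}{\tau}\,|z|\le B\le\max\bigl(1,h'(\tau)\bigr)|z|<N.
$$

Both $h(\tau)/\tau$ and $h'(\tau)$ are asymptotic to $\sigma$, so $R$ tends to $1$ from above as $\sigma\to\infty$. Theorem 2 therefore fails with any cap larger than $1$, for every $\tau$.

## 5 Related Work

**Geometry of FM Uncertainty.** The proxy, the statements of Theorems 1 and 3, and identity (2) come from Rao et al. (2026), whose proofs are the only earlier ones we know. They reach the field-level result through the covariance–Jacobian identity (Manor and Michaeli 2024; Xing, Wang, and Wang 2026). Section 2.2 is their argument with the unnecessary steps removed.

The main simplification concerns faithfulness. Equations (5) and (7) replace their trajectory identity, posterior expansion, variation-of-constants estimate, and differentiation of the composed expansion.

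The rest of our proof supplies steps that their argument leaves open:

- They state a uniform remainder bound and a dominating function without proof, and do not track the error where the denominator is small. Appendix A handles these points.
- They infer strict monotonicity from the expansion. That inference needs more: $\kappa\sigma^2+\sigma^4\sin(\sigma^{-3})$ has the same expansion and is not monotone near $0$. Inequality (10) closes this gap.

Their example against pointwise monotonicity has $R=0$ for every $\sigma$. It excludes strict increase and is consistent with Theorem 2.

**Rescaling of Flows.** Our coordinates are not new. They are a scale-time transformation of the kind used by Karras et al. (2022) and Shaul et al. (2024). Equivariance of FM under translation and dilation of the target appears in Hertrich, Chambolle, and Delon (2025, Theorem 2) and Wan et al. (2025). Our contribution is its application to $\mathrm{accel}$ and the comparison $|\partial_\sigma B|\le\partial_\sigma N$.

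**Derivative Bounds.** Gatmiry, Chen, and Salim (2026) bound time derivatives along the probability flow through posterior moments, for Gaussian-smoothed bounded targets. Lemma A.1 is a crude finite-moment form of the same idea. The interpolation inequality inside Lemma A.2 is of classical Landau–Kolmogorov type (see Nirenberg 1959).

## 6 Conclusions

In suitable coordinates, changing the spread of an FM target changes only the speed at which one fixed curve is traversed. The quadratic response of $\mathrm{accel}$ is then Taylor's formula for that curve, and its monotonicity comes from the triangle inequality.

**Limitations and Future Work.** Like the original guarantee, Theorem 3 concerns the exact field, continuous time, and dilations of a fixed target shape. We have not optimized the moment assumption, and we claim no uniformity of $\sigma^\star$ over $a$ or the law of $\xi$. A version of Theorem 2 for learned fields would require control of their approximation error.

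## Appendix A: Estimates for Taking Expectations

### A.1 The Curve Has Integrable Derivatives

> **Lemma A.1 (Envelope).** *If $\mathbb E|\xi|^{18}<\infty$, then $H$ is continuous and $\mathbb EH^2<\infty$.*

*Proof.* Continuity follows from the smoothness of $g$ and continuous dependence on the initial value in (4).

Assign degree $0$ to $u$, degree $1$ to the coordinates of $y$, and degree $j$ to posterior moments of order $j$. By (4) and (6), differentiation raises the degree by at most $2$. Each coordinate of $y^{(k)}$ is thus a polynomial in these quantities of degree at most $2k-1$. For $1\le k\le5$ and $0\le u\le1$, Jensen's inequality gives

$$
|y^{(k)}(u)|^2\lesssim1+|y(u)|^{18}+\langle|\xi|^{18}\rangle.
$$

Since $y(u)$ has the law of $z+u\xi$, the right side has mean $1+\mathbb E|z+u\xi|^{18}+\mathbb E|\xi|^{18}$, which is bounded for $u\in[0,1]$. Conclude with $\max_{[0,1]}|y^{(k)}|\le|y^{(k)}(0)|+\int_0^1|y^{(k+1)}|$ for $k=2,3,4$. $\square$

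### A.2 A Small Denominator Is Harmless

> **Lemma A.2 (Ratio bound).** *Let $v:[0,\tau]\to\mathbb R^D$ be any $C^3$ function with $r=|v(0)|>0$ and $|v'|,|v'''|\le L$. Then $R+R^2\lesssim L/r$.*

*Proof.* By (8), $r\le B(1+R)$, so

$$
R\le L/B\le(1+R)\,L/r.\tag{14}
$$

This settles the case $R\le1$.

Now let $R>1$, and cut $[0,\tau]$ into $n$ equal intervals $I$. By scaling and equivalence of norms, $\int_I|P'|\lesssim n\int_I|P|$ for every quadratic $P$. Apply this to the quadratic Taylor polynomial of $v$ on each $I$, for which $|v-P|\le L/n^3$ and $|v'-P'|\le L/n^2$. Summing gives $N\lesssim nB+L/n^2$.

Choose $n=1+\lfloor(L/B)^{1/3}\rfloor$ to get $R^3\lesssim1+L/B$. By (14), $1<L/B\le2RL/r$. Hence $R\le R^2\lesssim L/r$. $\square$

### A.3 The Symmetric Case in the Plane

> **Lemma A.3 (Cancellation).** *In Theorem 3, if $D=2$ and $\xi$ is symmetric, then $\mathbb E\Delta=O(\sigma^4)$.*

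*Proof.* The region $r>1$ contributes $O(\sigma^4\,\mathbb EH^2)$ by (13). On $r\le1$, the function $H$ is bounded, so $|\Delta|\lesssim\sigma^2/r$ by (11). The disc $r<\sigma^2$ therefore contributes $O(\sigma^4)$.

On the annulus $\sigma^2\le r\le1$, put $w=a-z$ and $\eta=r+\sigma^2/r\le2$. There, (12) reads

$$
v'(s)=\sigma^2\bigl[(1-s)^{-3}\Sigma_0a+O(r)\bigr].
$$

Hence $N=\sigma^2(\alpha+O(r))$, and $d(s):=v(s)-w$ has time average $\sigma^2(\beta+O(r))$, for a constant $\alpha$ and a constant vector $\beta$. We also have $|d|\le N\lesssim\sigma^2$ and the elementary bound

$$
0\le|w+d|-r-\frac{w\cdot d}{r}\le\frac{|d|^2}{2r}.
$$

Averaging this bound in $s$, and using $R=N/r+O(\varepsilon^2)$, we get

$$
B-r=\sigma^2\Bigl(\frac{\beta\cdot w}{r}+O(\eta)\Bigr),\qquad R=\frac{\sigma^2}{r}\bigl(\alpha+O(\eta)\bigr).
$$

Since $\varphi(z)=\varphi(a)+O(r)$, equation (13) becomes

$$
\Delta\,\varphi(z)=-\sigma^4\alpha\,\varphi(a)\,\frac{\beta\cdot w}{r^3}+O\Bigl(\frac{\sigma^4\eta}{r^2}\Bigr).
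$$

The first term is odd in $w$ and integrates to zero over the annulus. The second integrates to $O(\sigma^4)$, because $\int\eta\,r^{-2}\,dw=2\pi\int_{\sigma^2}^1(1+\sigma^2/r^2)\,dr\le4\pi$. $\square$
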